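\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newcommand{\R}{\mathbb R}

\title{Allen-Cahn Nonlinear Convection with Supercritical Controls:\\ an Iterated-Logarithm Threshold for Uniqueness of Bounded Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convective Allen-Cahn equation, controlled by a normal velocity $u$ and a vector field $v$, can be used to align shapes of different topologies. Solano, Darbon and Younes proved that it has a unique mild solution when $u\in L^q_tL^r_x$ and $q$ exceeds the critical exponent $p=2r/(r-d)$. This paper determines how far the time integrability of $u$ can be lowered when $d\ge2$, $d<r<\infty$, $v\in L^2_tL^\infty_x$, and the initial datum is bounded and square integrable. Bounded mild solutions exist for every $u\in L^2_tL^r_x$. They are unique if $u$ passes an integral test of Kolmogorov-Petrovskii type. The test admits every control in $L^{p,\infty}_tL^r_x$, whatever its size, as well as some supercritical controls. For $\Phi$ growing regularly between $s^{2+\epsilon}$ and $s^p$, the condition $\int_0^1\Phi(\|u(t)\|_{L^r})dt<\infty$ guarantees uniqueness of bounded solutions if and only if $\int^\infty\Phi(s)(\log\log s)^{p-1}s^{-p-1}ds=\infty$. For bounded data we also obtain the maximum bounded principle and, when the terminal cost is weakly lower semicontinuous, the existence of optimal controls.
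\end{abstract}

\section{Introduction}

Since D'Arcy Thompson \cite{Thompson}, shapes have been compared by measuring the transformations that carry one to another. In large deformation diffeomorphic metric mapping \cite{Beg}, these transformations are flows of smooth vector fields, so they preserve topology. Level sets that move along their normal have no such restriction \cite{OS}. Solano, Darbon and Younes \cite{SDY} combine the two mechanisms with a phase-field regularization. They let the characteristic function of a shape evolve by
\begin{equation}\label{eq:pde}
\partial_tf=\frac{\sigma^2}2\Delta f+I(f)+u|\nabla f|-v^T\nabla f,\qquad(t,x)\in[0,1]\times\R^d,
\end{equation}
where $I$ is a bistable reaction. Let $r>d$ and define $p$ by $2/p+d/r=1$. Their main theorem gives a unique mild solution when $f_0\in L^{r/(r-1)}$, $u\in L^q([0,1],L^r)$ and $v\in L^q([0,1],V)$ with $q>p$, where $V$ is a Hilbert space of $C^1$ vector fields. They leave open the maximum bounded principle, continuity with respect to the controls, and the existence of optimal controls.

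The difference of two solutions satisfies a linear equation whose drift is bounded by $|u|+|v|$, so the theory of singular drifts is the natural point of comparison. Energy estimates reach the critical case $q=p$ \cite{LSU}. Bianchini, Colombo, Crippa and Spinolo \cite{BCCS} showed, for the adjoint equation, that these estimates fail for every $q<p$. Recent work has enlarged the critical class: see Wei, Lv and Wu \cite{WLW}, R\"ockner and Zhao \cite{RZ}, and the Morrey space results of Kinzebulatov \cite{Kin} and Krylov \cite{Kry1}. These results require the singular part of the drift to be small in a scale-invariant norm. Supercritical drifts can be handled when they are divergence free \cite{AD,BCC}, which the drift generated by $u|\nabla f|$ is not. They are also allowed in Aleksandrov-type maximum principles \cite{Kry2}, but these concern continuous strong solutions and do not apply to general bounded mild solutions.

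In this paper we pass the critical scale with no assumption on the divergence. We work with bounded data, which include characteristic functions of shapes. For $d\ge2$ and $d<r<\infty$, we find the exact threshold for uniqueness of bounded solutions on the Orlicz scale in time. For example, the condition
\begin{equation}\label{eq:example}
\int_0^1\frac{\|u(t)\|_{L^r}^p\,dt}{\log(20+\|u(t)\|_{L^r})\,\big(\log\log(20+\|u(t)\|_{L^r})\big)^{\gamma}}<\infty\qquad(\gamma\ge0)
\end{equation}
guarantees uniqueness if and only if $\gamma\le p$. Logarithmic relaxations of critical conditions are familiar for the Navier-Stokes equations \cite{MS}, where they come from Osgood-type differential inequalities. Osgood's condition corresponds to $\gamma\le1$ in \eqref{eq:example}. The rest of the range comes from a quantitative strong maximum principle, applied over many scales. To our knowledge this threshold is new for linear equations too.

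Section~\ref{sec:main} states the results, and Section~\ref{sec:control} applies them to the optimal control problem. Section~\ref{sec:proof} proves existence and uniqueness. Section~\ref{sec:sharp} identifies the threshold and gives the counterexamples.

\section{Main theorem}\label{sec:main}

\subsection{Summary of notation}

Throughout, $d\ge2$, $\sigma>0$, $r\in(d,\infty]$, and
\[
\theta=\frac dr\in[0,1),\qquad p=\frac2{1-\theta},\qquad m=\frac r2>1 .
\]
Note that $(1+\theta)p/2=p-1$. The conjugate exponent of $\ell$ is $\ell^*$, and $\|\cdot\|_\ell$ is the norm of $L^\ell=L^\ell(\R^d)$. We put $X=L^1+L^2$, which contains $L^\ell$ for $1\le\ell\le2$. Functions of $(t,x)$ are jointly measurable, and $L^q([0,T],L^\ell)$ is the corresponding mixed-norm space. We let $P^\ell_T$ be the Banach space with norm
\[
\|f\|_{P^\ell_T}=\sup_{0<t\le T}\big(\|f(t)\|_\ell+\sqrt t\,\|\nabla f(t)\|_\ell\big).
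\]
The solution constructed in \cite{SDY} belongs to $P_1^{r^*}$. Finally, $\eta_\tau$ is the centered Gaussian density with covariance $\tau^2\mathrm{Id}$, $B_R$ is the ball of radius $R$ centered at $0$, and $H=\partial_t-\frac12\Delta$.

\subsection{Useful properties of the heat operator}

Let $\epsilon\in\{0,1\}$ and $\ell\in[r^*,\infty]$. The inequalities of H\"older and Young give
\begin{equation}\label{eq:conv}
\|\nabla^\epsilon\eta_{\sqrt t}\star(ag)\|_\ell\le Ct^{-(\epsilon+\theta)/2}\|a\|_r\|g\|_\ell,
\qquad\|\eta_{\sqrt t}\|_{m^*}\le t^{-\theta}.
\end{equation}
We will use the singular Gronwall lemma \cite[Lemma 7.1.1]{Henry} in the following form. Let $a_1,a_2\in[0,1)$. If an integrable $y\ge0$ satisfies $y(t)\le Mt^{-a_1}+C\int_0^t(t-s)^{-a_2}y(s)ds$ on $(0,1]$, then $y(t)\le C'Mt^{-a_1}$, where $C'$ depends only on $a_1$, $a_2$ and $C$.

Let $\mathcal E_T$ be the space of bounded functions $w$ on $[0,T]\times\R^d$ such that $w\in C^0([0,T],X)$ and, in the sense of distributions, $Hw\in L^1([0,T],X)$.

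\begin{Lemma}\label{lem:chain}
Every $w\in\mathcal E_T$ belongs to $C^0([0,T],L^2)\cap L^2([0,T],W^{1,2})$. Let $\zeta\in C^2(\R)$ satisfy $\zeta(0)=\zeta'(0)=0$, and let $\rho(t,x)$ be smooth and bounded with bounded derivatives. Then, for $t\le T$,
\begin{equation}\label{eq:chain}
\Big[\int\zeta(w)\rho\Big]_0^t=\int_0^t\!\!\int\Big(\zeta(w)\partial_s\rho-\tfrac12\nabla\zeta(w)^T\nabla\rho+\big(\zeta'(w)Hw-\tfrac12\zeta''(w)|\nabla w|^2\big)\rho\Big).
\end{equation}
\end{Lemma}

\begin{proof}
If $g=g_1+g_2$ and $|g|\le M$, then $|g|\le\min(|g_1|,M)+|g_2|$, so $\|g\|_2\le(M\|g_1\|_1)^{1/2}+\|g_2\|_2$. Hence $w\in C^0([0,T],L^2)$.

The function $w_\tau=\eta_\tau\star w$ is absolutely continuous with values in every $W^{k,2}$, so it satisfies \eqref{eq:chain}. Taking $\zeta(\xi)=\xi^2$ and $\rho=1$ gives
\[
\int_0^T\|\nabla w_\tau\|_2^2\le\|w(0)\|_2^2+2\|Hw\|_{L^1([0,T],X)}\sup_t\max(\|w(t)\|_2,\|w(t)\|_\infty).
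\]
Thus $\nabla w$ is square integrable. As $\tau\to0$, we have $\nabla w_\tau\to\nabla w$ in $L^2([0,T],L^2)$ and $Hw_\tau\to Hw$ in $L^1([0,T],X)$. Also, $w_\tau(t)\to w(t)$ in $L^2$ for each $t$, with uniform bounds in $L^2\cap L^\infty$. Every term of \eqref{eq:chain} therefore passes to the limit by dominated convergence.
\end{proof}

\subsection{Main result}

\begin{Definition}
For $W>0$, let $I(\xi)=W\xi^2(\xi-1)^2(\xi-1/2)\mathbf 1_{[0,1]}(\xi)$, and let $C_I$ be its Lipschitz constant. The control spaces are
\[
\mathcal U=L^2([0,1],L^r),\qquad\mathcal V=L^2([0,1],L^\infty(\R^d,\R^d)).
\]
Write $\mathcal N(f)=I(f)+u|\nabla f|-v^T\nabla f$. A mild solution of \eqref{eq:pde} with datum $f_0\in X$ is a function $f$, locally integrable together with $\nabla f$, such that $\mathcal N(f)\in L^1([0,1],X)$ and, for all $t\in[0,1]$,
\begin{equation}\label{eq:mild}
f(t)=\eta_{\sigma\sqrt t}\star f_0+\int_0^t\eta_{\sigma\sqrt{t-s}}\star\mathcal N(f)(s)\,ds .
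\end{equation}
\end{Definition}

\begin{Definition}
The size of $u\in\mathcal U$ at the time scale $\tau>0$ is
\[
\omega_u(\tau)=\big(\tau^{-\theta}A_u(\tau)\big)^{1/(1+\theta)},\qquad\text{where}\quad
A_u(\tau)=\sup_{E\subset[0,1],\ |E|\le\tau}\int_E\|u(t)\|_r^2\,dt .
\]
\end{Definition}

\begin{Theorem}\label{th:main}
There is a constant $C_*=C_*(d,r)>0$ for which the following holds. Let $f_0\in L^2\cap L^\infty$, $u\in\mathcal U$ and $v\in\mathcal V$. Then \eqref{eq:pde} has a mild solution $f\in C^0([0,1],L^2)\cap L^2([0,1],W^{1,2})$ with
\begin{equation}\label{eq:mbp}
\min(0,\inf f_0)\le f\le\max(1,\sup f_0).
\end{equation}
Assume in addition that
\begin{equation}\label{eq:test}
\int_0^1\exp\Big(-\frac{C_*}{\sigma^2}\,\omega_u(\tau)\Big)\frac{d\tau}\tau=\infty .
\end{equation}
Then:
\begin{enumerate}[label=(\roman*)]
\item The function $f$ is the only bounded mild solution.
\item If $g$ is a bounded mild solution with datum $g_0$ and controls $(\tilde u,v)$, where $\tilde u\ge u$, then
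\[
\|(f(t)-g(t))_+\|_\infty\le e^{C_It}\|(f_0-g_0)_+\|_\infty .
\]
\item Let $f_n$ be uniformly bounded mild solutions whose data tend to $f_0$ in $L^2$ and whose controls tend to $(u,v)$ in $\mathcal U\times\mathcal V$. Then $f_n\to f$ in $L^2([0,1],W^{1,2}(B_R))$ for every $R$.
\end{enumerate}
\end{Theorem}

We call a nondecreasing function $\Phi:[0,\infty)\to[0,\infty)$ a \emph{gauge} if, for some $q_0>2$ and $s_0>e$, the ratio $\Phi(s)/s^{q_0}$ is positive and nondecreasing on $[s_0,\infty)$, and $\Phi(s)/s^p$ is nonincreasing there. We set
\[
\mathcal U_\Phi=\Big\{u\in\mathcal U:\int_0^1\Phi(\|u(t)\|_r)\,dt<\infty\Big\}.
\]

\begin{Theorem}\label{th:sharp}
Let $r<\infty$ and let $\Phi$ be a gauge.
\begin{enumerate}[label=(\roman*)]
\item If
\begin{equation}\label{eq:orlicz}
\int_{s_0}^\infty\frac{\Phi(s)}{s^{p+1}}(\log\log s)^{p-1}\,ds=\infty,
\end{equation}
then every $u\in\mathcal U_\Phi$ satisfies \eqref{eq:test}, so all conclusions of Theorem~\ref{th:main} hold.
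\item Suppose that the integral in \eqref{eq:orlicz} is finite. Let $f_0\in L^2$ take values in $[0,1]$ and vanish on some ball. Then there is $u\in\mathcal U_\Phi$ for which \eqref{eq:pde}, with $v=0$, has two distinct mild solutions with datum $f_0$ and values in $[0,1]$.
\end{enumerate}
\end{Theorem}

The unbounded data of \cite{SDY} can be included if the controls are subcritical on an arbitrarily short initial interval.

\begin{Corollary}\label{cor:unbounded}
Let $(u,v)\in\mathcal U\times\mathcal V$ satisfy \eqref{eq:test}. Suppose that $t\mapsto\|u(t)\|_r+\|v(t)\|_\infty$ belongs to $L^q(0,T_0)$ for some $q>p$ and $T_0\in(0,1]$. For every $f_0\in L^{r^*}$ there is exactly one mild solution that belongs to $P^{r^*}_{T_0}$ and is bounded on $[T_0,1]\times\R^d$. If $f_0$ is also bounded, this is the solution of Theorem~\ref{th:main}.
\end{Corollary}

Some comments on the scope of these statements are in order.

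\begin{enumerate}[label=\textbf{\arabic*.},wide]
\item By H\"older's inequality, $\omega_u$ is bounded when $u\in L^p([0,1],L^r)$, and then \eqref{eq:test} holds. For $d\ge2$, the hypotheses of \cite[Theorem 1]{SDY} thus fall under the case $T_0=1$ of Corollary~\ref{cor:unbounded}. When $f_0$ is a characteristic function, \eqref{eq:mbp} is the maximum bounded principle conjectured there.

\item Let $r<\infty$. If $t\mapsto\|u(t)\|_r$ belongs to weak $L^p$, then $A_u(\tau)\le C\int_0^\tau t^{\theta-1}dt$. Hence \eqref{eq:test} holds regardless of the size of $u$. The test also allows $\omega_u(\tau)$ to grow like $\sigma^2C_*^{-1}\log\log(1/\tau)$. Uniqueness can fail if this coefficient is replaced by a larger one depending on $d,r,\sigma$ (Proposition~\ref{prop:nucleation}).

\item The proofs only use that $I$ is Lipschitz and vanishes outside $[0,1]$, so $I=0$ is allowed. Uniqueness follows from Proposition~\ref{prop:max}, which also covers linear equations with any drift $b$ such that $|b|\le|u|$.

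\item For $r=\infty$, Theorem~\ref{th:main} gives only the classical critical class $L^2([0,1],L^\infty)$. We do not treat $r\le d$, nor the stronger spatial singularities that \cite{Kin,Kry1} allow under a smallness condition. We claim no continuity with values in $W^{1,r^*}$ outside the range of \cite{SDY}, and we do not compute the best constant $C_*$.
\end{enumerate}

Condition \eqref{eq:test} is modeled on Petrovskii's test for boundary regularity \cite{Pet}. Lemma~\ref{lem:height} integrates a logarithm of the solution against a Gaussian, an idea due to Nash \cite{Nash}. The use of a Gaussian that spreads faster than the heat kernel is suggested by Fleming's control interpretation of the logarithmic transform \cite{Fleming}. The existence argument is standard. It combines the contraction of \cite{SDY} with convergence of gradients in the spirit of \cite{BM}. The new results are uniqueness under \eqref{eq:test} and Theorem~\ref{th:sharp}.

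\section{Optimal control problem}\label{sec:control}

Let $r<\infty$, $f_0\in L^2\cap L^\infty$, $2<q<\infty$ and $C_{\rm top}>0$. Let $V$ be a Hilbert space continuously embedded in the bounded $C^1$ vector fields. Let $\Phi$ be either a power $s^{q_0}$ with $p\le q_0<\infty$, or a convex gauge satisfying \eqref{eq:orlicz}. By Theorems~\ref{th:main} and~\ref{th:sharp}, every control with finite running cost determines a unique bounded state $f$. We may therefore define
\[
\mathcal J(u,v)=\int_0^1\big(C_{\rm top}\Phi(\|u(t)\|_r)+\|v(t)\|_V^q\big)dt+U(f(1)).
\]

\begin{Proposition}
If $U:L^2\to[0,\infty]$ is weakly sequentially lower semicontinuous and $\mathcal J\not\equiv\infty$, then $\mathcal J$ attains its minimum.
\end{Proposition}

\begin{proof}
A minimizing sequence is bounded in the reflexive space $L^{q_0}([0,1],L^r)\times L^q([0,1],V)$, so we may assume that it converges weakly to some $(u,v)$. The running cost is convex and, by Fatou's lemma, lower semicontinuous. It is therefore weakly lower semicontinuous.

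Since $q_0$, $r$ and $q$ exceed $2$, the squares of the controls are uniformly integrable on bounded sets. The states satisfy \eqref{eq:mbp}. By Lemma~\ref{lem:compact} below, a subsequence of the final states converges weakly in $L^2$ to the final state of $(u,v)$. Hence $(u,v)$ is a minimizer.
\end{proof}

This covers the running cost of \cite{SDY} with finite exponents, together with the terminal cost $U(f)=C\|f-f_{\rm target}\|_{W^{1,r^*}}^{r^*}$, extended by $+\infty$ where this norm is not finite.

\section{Existence and Uniqueness of Mild Solutions}\label{sec:proof}

The proof of Theorem~\ref{th:main} has three steps.
\begin{enumerate}
\item For a smooth drift, show that a concentrated solution loses a fraction $e^{-C_1\lambda}$ of its height at each time scale where the drift has size at most $\lambda$.
\item Accumulate these losses over many scales, and deduce by duality a maximum principle in $\mathcal E_T$.
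\item Construct solutions by truncating the controls and passing to the limit.
\end{enumerate}

We begin with some reductions and notation.

\begin{enumerate}[label=\textbf{\arabic*.},wide]
\item The function $f(t,\sigma x)$ solves \eqref{eq:pde} with $\sigma=1$ and controls $\sigma^{-1}(u,v)(t,\sigma x)$. This change divides $\omega_u$ by $\sigma^2$. It preserves $\mathcal U_\Phi$, because $\Phi(2s)\le2^p\Phi(s)$ for $s\ge s_0$. From now on $\sigma=1$, and bounded mild solutions belong to $\mathcal E_1$. We write $\alpha(t)=\|u(t)\|_r$.

\item In Lemmas~\ref{lem:short}--\ref{lem:scales}, $r<\infty$ and $b$ is a smooth, compactly supported vector field on $\R\times\R^d$. We let $S(t,s)$, $s\le t$, be the solution operator of
\begin{equation}\label{eq:linear}
Hh=b^T\nabla h .
\end{equation}
The function $\rho(s)=S(t,s)^*\phi$ solves $\partial_s\rho=-\frac12\Delta\rho+\nabla\cdot(b\rho)$ with $\rho(t)=\phi$. Both $S$ and $S^*$ preserve nonnegativity and the Schwartz class, and $S$ does not increase the supremum. In these four lemmas, all data are Schwartz functions.

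\item Equation \eqref{eq:linear} is invariant under $\tilde h(t,x)=h(s+\tau t,\sqrt\tau x)$, $\tilde b(t,x)=\sqrt\tau\,b(s+\tau t,\sqrt\tau x)$. One has
\[
\|\tilde b(t)\|_r=\tau^{1/p}\|b(s+\tau t)\|_r,\qquad
\int_0^1\|\tilde b\|_r^2=\tau^{-\theta}\int_s^{s+\tau}\|b\|_r^2,\qquad
\|\tilde h(0)\|_m=\tau^{-\theta}\|h(s)\|_m .
\]
\end{enumerate}

\subsubsection*{Preliminary lemmas}

\begin{Lemma}\label{lem:short}
There is $C_0=C_0(d,r)$ with the following property. If $\sup_t\|b(t)\|_r\le\Lambda$, $0<t-s\le\Lambda^{-p}$ and $\ell\in[r^*,\infty]$, then
\[
\|S(t,s)^*\phi\|_\ell\le C_0\|\phi\|_\ell,\qquad
\|S(t,s)g\|_m\le C_0\|g\|_m,\qquad
\|S(t,s)g\|_\infty\le C_0(t-s)^{-\theta}\|g\|_m .
\]
\end{Lemma}

\begin{proof}
By scaling, take $\Lambda=1$. Put $y(\xi)=\|S(t,t-\xi)^*\phi\|_\ell$. Duhamel's formula and \eqref{eq:conv} give
\[
y(\xi)\le\|\eta_{\sqrt\xi}\star\phi\|_\ell+C\int_0^\xi(\xi-\xi')^{-(1+\theta)/2}y(\xi')\,d\xi' .
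\]
The first term is at most $\|\phi\|_\ell$. For $\ell=m^*>r^*$, it is also at most $\xi^{-\theta}\|\phi\|_1$. The singular Gronwall lemma yields the first estimate and the adjoints of the other two.
\end{proof}

\begin{Lemma}\label{lem:mass}
If $h$ solves \eqref{eq:linear} and $0\le h(s)\le1$, then for $t\ge s$,
\[
\|h(t)\|_m\le\|h(s)\|_m+\frac1{r-2}\int_s^t\|b\|_r^2 .
\]
\end{Lemma}

\begin{proof}
Let $h_\varepsilon=h+\varepsilon$. Integration by parts and Young's inequality give
\[
\frac d{dt}\int(h_\varepsilon^m-\varepsilon^m)=\int\Big(mh_\varepsilon^{m-1}b^T\nabla h-\frac{m(m-1)}2h_\varepsilon^{m-2}|\nabla h|^2\Big)\le\frac m{2(m-1)}\int|b|^2h_\varepsilon^m .
\]
Integrate in time, let $\varepsilon\to0$, and put $Y=\int h^m$. Since $h\le1$, H\"older's inequality gives $\int|b|^2h^m\le\|b\|_r^2Y^{1-1/m}$. Hence
\[
Y(t)\le Y(s)+\frac m{r-2}\int_s^t\|b\|_r^2\,Y^{1-1/m}=:Z(t).
\]
We may assume $Y(s)>0$. Then $(Z^{1/m})'\le\|b\|_r^2/(r-2)$, which proves the claim.
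\end{proof}

In the next lemma, the relation between the exponents $1+\theta$ and $1$ of $\lambda$ is what determines the threshold.

\begin{Lemma}\label{lem:height}
There is $C_1=C_1(d,r)\ge8$ with the following property. Let $\lambda\ge1$ and $M,\tau>0$. Suppose that $h$ solves \eqref{eq:linear} and
\[
0\le h(s)\le M,\qquad\|h(s)\|_m\le\tfrac14M\tau^\theta,\qquad\int_s^{s+\tau}\|b\|_r^2\le\lambda^{1+\theta}\tau^\theta .
\]
Then $h(s+\tau)\le(1-e^{-C_1\lambda})M$.
\end{Lemma}

\begin{proof}
By scaling, take $s=0$ and $\tau=M=1$. Fix $\gamma\in(1,1/\theta)$, and set
\[
C_1=\frac{d\gamma^2}{\gamma-1}+\frac8{1-\gamma\theta},\qquad\mu=C_1\lambda,\qquad\psi=-\log\big(1-(1-e^{-\mu})h\big).
\]
By convexity, $0\le\psi\le\mu h$. Moreover,
\[
\partial_s\psi=\tfrac12\Delta\psi-\tfrac12|\nabla\psi|^2+b^T\nabla\psi .
\]
The function $J(t)=\int_0^t(t-s)^{-\gamma\theta}\|b(s)\|_r^2ds$ satisfies $\int_0^1J\le\lambda^{1+\theta}/(1-\gamma\theta)$. We can thus choose $t\in[1/2,1]$ with $J(t)\le2\lambda^{1+\theta}/(1-\gamma\theta)$.

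Fix $x\in\R^d$. For $0\le s<t$, write $\xi=t-s$ and define
\[
Q(\xi)=\xi+\lambda\xi^\gamma,\qquad\rho(s,y)=\eta_{\sqrt{Q(\xi)}}(y-x),\qquad c(s,y)=-\frac{Q'(\xi)-1}{2Q(\xi)}(y-x).
\]
We have $\partial_s\rho=-\frac12Q'\Delta\rho$ and $\frac12(Q'-1)\nabla\rho=c\rho$. Integrating by parts and using \eqref{eq:conv},
\begin{align*}
\frac d{ds}\int\psi\rho&=\int\Big((b+c)^T\nabla\psi-\tfrac12|\nabla\psi|^2\Big)\rho\le\int(|b|^2+|c|^2)\rho\\
&\le\|b(s)\|_r^2\,Q^{-\theta}+\frac{d(Q'-1)^2}{4Q}
\le\lambda^{-\theta}\xi^{-\gamma\theta}\|b(s)\|_r^2+\frac{d\gamma^2}4\lambda\,\xi^{\gamma-2}.
\end{align*}
At $s=0$ we have $\int\psi\rho\le\mu\|h(0)\|_mQ(t)^{-\theta}\le\mu/2$, because $Q(t)\ge1/2$. As $s\to t$, the integral $\int\psi\rho$ tends to $\psi(t,x)$. Therefore
\[
\psi(t,x)\le\frac\mu2+\frac{2\lambda}{1-\gamma\theta}+\frac{d\gamma^2\lambda}{4(\gamma-1)}=\frac{3\mu}4 .
\]
It follows that $h(t,x)\le1-e^{-3\mu/4}+e^{-\mu}\le1-e^{-\mu}$ for all $x$. This bound persists until time $1$.
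\end{proof}

\subsubsection*{Accumulation over scales}

For $r<\infty$ we define $C_*=3C_1$. For $r=\infty$, condition \eqref{eq:test} always holds, and we take $C_*=1$.

\begin{Lemma}\label{lem:scales}
Suppose that $u$ satisfies \eqref{eq:test}, and let $\varepsilon>0$. There are $\Lambda,D>0$ such that
\begin{equation}\label{eq:tail}
D\int_{\{\alpha>\Lambda\}}\alpha^2\,dt\le\varepsilon
\end{equation}
and such that the following holds. If
\begin{equation}\label{eq:b}
\sup_t\|b(t)\|_r\le\Lambda\qquad\text{and}\qquad\int_s^{s+\tau}\|b\|_r^2\le A_u(\tau)\quad\text{for all }s\in\R,\ \tau>0,
\end{equation}
then $\|S(t,s)^*\phi\|_{m^*}\le D(\|\phi\|_1+\|\phi\|_{m^*})$ for all $s<t$ and all $\phi\ge0$.
\end{Lemma}

\begin{proof}
\emph{Choice of scales.} Let $G_\lambda=\{\tau\in(0,1):\omega_u(\tau)\le\lambda\}$. There are arbitrarily large $\lambda$ such that
\begin{equation}\label{eq:many}
\int_{G_\lambda}\frac{d\tau}\tau\ge e^{2C_1\lambda}.
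\end{equation}
Otherwise, for some $n_0$, the integral in \eqref{eq:test} would be at most $e^{2C_1n_0}+\sum_{n\ge n_0}e^{-3C_1n}e^{2C_1(n+1)}<\infty$. Take such a $\lambda$, large in terms of $d$, $r$ and $\varepsilon$, and set
\[
K=\lambda^{1+\theta},\qquad\delta=e^{-C_1\lambda},\qquad N=\lceil\lambda/\delta\rceil .
\]
Then $(1-\delta)^N\le e^{-\lambda}$, and $(1-\delta)^j\ge e^{-2\lambda}$ for $j<N$.

There are $\tau_0<\dots<\tau_{N+1}$ in $G_\lambda$ with $\tau_j^\theta\le e^{-3\lambda}\tau_{j+1}^\theta$. If not, a maximal family with this separation would have at most $N+1$ points. This would give $\int_{G_\lambda}d\tau/\tau\le6(N+1)\lambda/\theta$, contradicting \eqref{eq:many} for large $\lambda$. By the definition of $G_\lambda$, we have $A_u(\tau_j)\le K\tau_j^\theta$. Define
\[
\Lambda^2=K\tau_0^{\theta-1},\qquad\tau_*=\Lambda^{-p}=K^{-p/2}\tau_0,\qquad D=C_0e^{-\lambda}\tau_*^{-\theta}.
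\]

\emph{Proof of \eqref{eq:tail}.} The set $\{\alpha>\Lambda\}$ has measure at most $\tau_0$. Otherwise the integral of $\alpha^2$ over a subset of measure $\tau_0$ would exceed $\Lambda^2\tau_0=K\tau_0^\theta\ge A_u(\tau_0)$. Hence, for large $\lambda$,
\[
D\int_{\{\alpha>\Lambda\}}\alpha^2\le DK\tau_0^\theta=C_0e^{-\lambda}K^{1+p\theta/2}=C_0e^{-\lambda}\lambda^{p-1}\le\varepsilon .
\]

\emph{The adjoint bound.} Let $g\ge0$ satisfy $\|g\|_m=1$. Put
\[
h(t)=C_0^{-1}\tau_*^\theta\,S(t,s)g,\qquad t_0=s+\tau_*,\qquad t_j=t_{j-1}+\tau_j\quad(1\le j\le N).
\]
By Lemma~\ref{lem:short}, $\|h(t)\|_m\le\tau_0^\theta$ on $(s,t_0]$, and $h(t_0)\le1$. For $0\le j\le N$ and $s<t\le t_j$, Lemma~\ref{lem:mass} then gives
\begin{equation}\label{eq:small}
\|h(t)\|_m\le\tau_0^\theta+\frac K{r-2}\sum_{i=1}^j\tau_i^\theta\le\Big(1+\frac{2K}{r-2}\Big)e^{-3\lambda}\tau_{j+1}^\theta\le\tfrac14e^{-2\lambda}\tau_{j+1}^\theta,
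\end{equation}
again for large $\lambda$. Suppose that $j<N$ and $h(t_j)\le(1-\delta)^j$. By \eqref{eq:small}, Lemma~\ref{lem:height} applies on $[t_j,t_{j+1}]$ with $M=(1-\delta)^j$, and gives $h(t_{j+1})\le(1-\delta)^{j+1}$.

By induction, $\|h(t)\|_\infty\le e^{-\lambda}$ for $t\ge t_N$. For $t\le t_N$, \eqref{eq:small} gives $\|h(t)\|_m\le e^{-\lambda}$. In both cases,
\[
\int g\,S(t,s)^*\phi=C_0\tau_*^{-\theta}\int h(t)\phi\le D(\|\phi\|_1+\|\phi\|_{m^*}).
\]
Since $S(t,s)^*\phi\ge0$, taking the supremum over $g$ finishes the proof.
\end{proof}

\subsubsection*{Maximum principle}

\begin{Proposition}\label{prop:max}
Let $u\in\mathcal U$ satisfy \eqref{eq:test}. Let $T\le1$, $0\le\beta\in L^2(0,T)$, $\kappa\ge0$ and $w\in\mathcal E_T$. If $w(0)\le\kappa$ and
\[
Hw\le(|u|+\beta(t))|\nabla w|\quad\text{a.e. on }\{w>\kappa\},
\]
then $w\le\kappa$.
\end{Proposition}

\begin{proof}
Let $\zeta(\xi)=(\xi-\kappa)_+^3$ and $z=\zeta(w)$. Then $z$ is bounded, $z(0)=0$, and $\nabla z\in L^2([0,T],L^2)$. Given a measurable set $E$ of times, put
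\[
b=|u|\,\mathbf 1_{[0,T]\setminus E}(t)\,\frac{\nabla z}{|\nabla z|},
\]
with $b=0$ where $\nabla z=0$. For $y=(w-\kappa)_+$ and $a\ge0$, we have $3y^2a|\nabla w|-3y|\nabla w|^2\le\frac34a^2y^3$. Taking $a=|u|\mathbf 1_E+\beta$ yields
\begin{equation}\label{eq:z}
\zeta'(w)Hw-\tfrac12\zeta''(w)|\nabla w|^2\le b^T\nabla z+\tfrac32\big(u^2\mathbf 1_E+\beta^2\big)z .
\end{equation}
If $r=\infty$, take $E=[0,T]$ and $\rho=1$ in \eqref{eq:chain}. Gronwall's lemma gives $z=0$.

Now let $r<\infty$ and $\varepsilon>0$. Take $\Lambda$ and $D$ from Lemma~\ref{lem:scales}, and let $E=\{\alpha>\Lambda\}$. Then $\|b(t)\|_r\le\min(\alpha(t),\Lambda)$. Cutting off and mollifying in $(t,x)$ gives smooth, compactly supported fields $b_k\to b$ in $L^2(\R,L^r)$. They satisfy \eqref{eq:b}, by the inequalities of Minkowski and Jensen.

Fix $t\in(0,T]$ and $0\le\phi\in C_c^\infty$. Let $\rho_k(s)=S_k(t,s)^*\phi\ge0$ be the adjoint solution for $b_k$, and put $y_k(s)=\int z(s)\rho_k(s)$. The adjoint equation gives
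\[
\int\big(z\,\partial_s\rho_k-\tfrac12\nabla z^T\nabla\rho_k\big)=-\int(b_k^T\nabla z)\rho_k .
\]
We combine this with \eqref{eq:chain}, \eqref{eq:z} and H\"older's inequality, noting that $\frac1r+\frac12+\frac1{2m^*}=1$. For $t'\le t$,
\[
y_k(t')\le\int_0^{t'}\Big(\tfrac32\beta^2y_k+\|b-b_k\|_r\|\nabla z\|_2\|\rho_k\|_{2m^*}+\tfrac32(\sup z)\,\mathbf 1_E\,\alpha^2\|\rho_k\|_{m^*}\Big)ds .
\]
Applying Lemma~\ref{lem:short} at most $\lceil\Lambda^p\rceil$ times bounds $\|\rho_k(s)\|_{2m^*}$ independently of $k$ and $s$. The integral of the middle term therefore tends to $0$ as $k\to\infty$. Lemma~\ref{lem:scales} controls the last term. Gronwall's lemma, followed by $k\to\infty$, gives
\[
\int z(t)\phi\le\tfrac32\,\varepsilon\,(\sup z)\,(\|\phi\|_1+\|\phi\|_{m^*})\exp\Big(\tfrac32\int_0^T\beta^2\Big).
\]
Since $\varepsilon$ and $\phi$ are arbitrary, $z(t)=0$.
\end{proof}

\subsubsection*{Global existence}

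The next lemma is the contraction argument of \cite{SDY}, run with a general spatial exponent.

\begin{Lemma}\label{lem:picard}
Suppose that $k(t)=1+\|u(t)\|_r+\|v(t)\|_\infty$ belongs to $L^q(0,T)$, where $q>p$ and $T\le1$. If $f_0\in L^\ell$ with $\ell\in[r^*,2]$, there is a unique mild solution on $[0,T]$ in $P_T^\ell$. If also $f_0\in L^{\ell'}$ with $\ell'\in[r^*,\infty]$, this solution belongs to $P_T^{\ell'}$.
\end{Lemma}

\begin{proof}
Let $\Psi(f)$ be the right-hand side of \eqref{eq:mild}. Fix $q_1\in(p,q)$, and use the equivalent norm $\|f\|_{(\nu)}=\|e^{-\nu t}f\|_{P^\ell_T}$. For $\epsilon\in\{0,1\}$ and any $\ell\in[r^*,\infty]$, \eqref{eq:conv} and H\"older's inequality give
\begin{align*}
e^{-\nu t}t^{\epsilon/2}\|\nabla^\epsilon(\Psi(f)-\Psi(g))(t)\|_\ell
&\le C\|f-g\|_{(\nu)}\,t^{\epsilon/2}\int_0^t(t-s)^{-\frac{\epsilon+\theta}2}s^{-\frac12}k(s)e^{-\nu(t-s)}ds\\
&\le C\|f-g\|_{(\nu)}\,t^{\frac1p-\frac1{q_1}}\|k\|_{L^q(0,T)}\,\nu^{\frac1q-\frac1{q_1}}.
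\end{align*}
Here we used $q_1^*(1+\theta)/2<1$. Also, $\Psi(0)=\eta_{\sqrt t}\star f_0$ lies in $P_T^\ell$ whenever $f_0\in L^\ell$. For large $\nu$, the map $\Psi$ is thus a contraction of $P^\ell_T$, and of $P_T^\ell\cap P_T^{\ell'}$ in the second case. Since $\ell\le2$, its fixed point satisfies $\mathcal N(f)\in L^1([0,T],X)$.
\end{proof}

\begin{Lemma}\label{lem:compact}
Let $f_n$ be mild solutions with $|f_n|\le M$ and $f_n(0)\to f_0$ in $L^2$. Suppose that their controls $(u_n,v_n)$ are bounded in $\mathcal U\times\mathcal V$ and tend to $(u,v)$ as distributions. Suppose also that $u_n^2+|v_n|^2$ is uniformly integrable on bounded sets. Then there is a mild solution $f$, with datum $f_0$ and controls $(u,v)$, such that, along a subsequence, $f_n\to f$ in $L^2([0,1],W^{1,2}(B_R))$ for all $R$, and $f_n(t)\rightharpoonup f(t)$ in $L^2$ for all $t$.
\end{Lemma}

\begin{proof}
By Lemma~\ref{lem:chain} and Young's inequality,
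\[
\frac d{dt}\|f_n\|_2^2+\frac12\|\nabla f_n\|_2^2\le2C_I\|f_n\|_2^2+4\int(u_n^2+|v_n|^2)f_n^2 .
\]
Moreover, $\int u_n^2f_n^2\le\|u_n\|_r^2(M^2+\|f_n\|_2^2)$. By Gronwall's lemma, $f_n$ is bounded in $L^\infty([0,1],L^2)\cap L^2([0,1],W^{1,2})$. Hence $F_n=Hf_n$ is bounded in $L^1([0,1],X)$. By the Cauchy-Schwarz inequality, it is also uniformly integrable on bounded sets.

A family bounded in $L^2([0,1],W^{1,2}(B_R))$, with time derivatives bounded in $L^1([0,1],W^{-d,2}(B_R))$, is relatively compact in $L^2([0,1]\times B_R)$ \cite[Corollary 4]{Simon}. So a subsequence converges to some $f$ in each of these spaces.

Let $0\le\chi\in C_c^\infty(\R^d)$ and $w=f_n-f_k$. Formula \eqref{eq:chain} gives
\[
\int_0^1\!\!\int|\nabla w|^2\chi\le\int w(0)^2\chi+\int_0^1\!\!\int\big(\tfrac12w^2\Delta\chi+2|w||F_n-F_k|\chi\big).
\]
The right-hand side tends to $0$ as $n,k\to\infty$, because $w$ is bounded and tends to $0$ locally in measure, while the $F_n$ are locally uniformly integrable. Thus the gradients converge locally in $L^2$. It follows that $F_n\rightharpoonup\mathcal N(f)$ in $L^1([0,1]\times B_R)$ for all $R$. The bounds on $f$ give $\mathcal N(f)\in L^1([0,1],X)$.

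Finally, test \eqref{eq:mild} for $f_n$ against $\phi\in C_c^\infty$. The functions $\eta_{\sqrt{t-s}}\star\phi$ are bounded and have uniformly small tails in $L^2\cap L^\infty$, so we may pass to the limit. For every $t$, the sequence $f_n(t)$ therefore converges weakly to the right-hand side of \eqref{eq:mild} for $f$. This right-hand side is the required representative of $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\beta(t)=\|v(t)\|_\infty$ and $(u_n,v_n)=(u,v)\mathbf 1_{\{\alpha+\beta\le n\}}$. These controls tend to $(u,v)$ in $\mathcal U\times\mathcal V$, and each $u_n$ satisfies \eqref{eq:test}. Lemma~\ref{lem:picard}, with $\ell=2$ and $\ell'=\infty$, gives bounded mild solutions $f_n$.

Apply Proposition~\ref{prop:max} to $w=f_n$ with $\kappa=\max(1,\sup f_0)$, and to $w=-f_n$ with $\kappa=\max(0,-\inf f_0)$. In both cases $I(f_n)=0$ on $\{w>\kappa\}$, so $f_n$ satisfies \eqref{eq:mbp}. Lemma~\ref{lem:compact} now gives a mild solution satisfying \eqref{eq:mbp}, and Lemma~\ref{lem:chain} gives its regularity.

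Assume \eqref{eq:test}, and let $g$ be as in (ii). Put $w=e^{-C_It}(f-g)$. On $\{w>0\}$,
\[
Hw=e^{-C_It}\Big(I(f)-I(g)-C_I(f-g)+u|\nabla f|-\tilde u|\nabla g|-v^T\nabla(f-g)\Big)\le(|u|+\beta)|\nabla w| .
\]
Proposition~\ref{prop:max} with $\kappa=\|(f_0-g_0)_+\|_\infty$ proves (ii). When $\tilde u=u$, the same argument applies to $g-f$, which proves (i). Statement (iii) follows from (i) and Lemma~\ref{lem:compact}, applied to an arbitrary subsequence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unbounded}]
Lemma~\ref{lem:picard} gives a unique solution in $P^{r^*}_{T_0}$. If $f(t)\in W^{1,\ell}$ for some $t<T_0$, Sobolev's embedding gives $f(t)\in L^{\ell'}$ with $1/\ell'=\max(0,1/\ell-1/(2d))$. Restarting Lemma~\ref{lem:picard} at time $t$ shows that $f(t')\in W^{1,\ell'}$ for $t<t'\le T_0$. After at most $2d$ steps, we obtain $f(T_0)\in L^{r^*}\cap L^\infty\subset L^2$.

Theorem~\ref{th:main}, whose proof applies to any subinterval, then gives a unique bounded continuation to $[T_0,1]$. If $f_0$ is bounded, Lemma~\ref{lem:picard} with $\ell'=\infty$ shows that $f$ is bounded on $[0,T_0]$ as well.
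\end{proof}

\section{Sharpness of the threshold}\label{sec:sharp}

In this section $r<\infty$, and we still take $\sigma=1$.

\subsection{Creation of a component from a point}

The control below is a linear velocity truncated to a shrinking ball, like the drift in \cite[Section 4]{BCCS}. We truncate it at the radius given by the law of the iterated logarithm, and use a barrier in the manner of \cite{Pet}. For $0<t\le T<e^{-e}$, put
\begin{equation}\label{eq:u}
L(t)=\log(1/t),\qquad R(t)=\sqrt{2t\log L(t)},\qquad u(t,x)=\frac{2|x|}t\,\mathbf 1_{\{|x|<R(t)\}},
\end{equation}
and let $u=0$ for $t>T$. On $(0,T]$,
\begin{equation}\label{eq:alpha}
\alpha(t)=c(d,r)\,t^{-1/p}\big(\log L(t)\big)^{1-1/p}.
\end{equation}
This function is decreasing, so $A_u(\tau)=\int_0^\tau\alpha^2$. Hence $u\in\mathcal U$, and $\omega_u(\tau)\le C(d,r)\log\log(1/\tau)$ for small $\tau$.

\begin{Proposition}\label{prop:nucleation}
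Let $f_0\in L^2$ take values in $[0,1]$ and vanish on $B_{2\varrho}$. Choose $T$ so that $R\le\varrho$ on $(0,T]$. With $u$ given by \eqref{eq:u} and $v=0$, there are two distinct mild solutions with datum $f_0$ and values in $[0,1]$.
\end{Proposition}

\begin{proof}
Take $t_n\in(0,T)$ with $t_n\to0$, and let $u_n(t)=u(t+t_n)$. Each $u_n$ satisfies \eqref{eq:test}, and $u_n\to u$ in $\mathcal U$. Let $f_n$ and $g_n$ be the solutions with control $u_n$ and with data $f_0$ and $f_0+\mathbf 1_{B_{R(t_n)}}$, respectively. Both take values in $[0,1]$. By Lemma~\ref{lem:compact}, subsequences converge to mild solutions $f$ and $g$ with the same datum $f_0$ and the same control $u$. Fix $\chi\in C_c^\infty(B_{2\varrho})$ with $0\le\chi\le1$ and $\chi=1$ on $B_\varrho$.

\emph{Upper bound for $f$.} Let $C=\sup|I|+\frac12\|\Delta\chi\|_\infty$ and $w=e^{-Ct}(f_n+\chi)$. Then $w(0)\le1$. Since $\nabla\chi=0$ on the support of $u_n$, we have $Hw\le u_n|\nabla w|$ on $\{w>1\}$. Proposition~\ref{prop:max} gives $w\le1$. Hence $f\le e^{Ct}-1$ on $B_\varrho$.

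\emph{Lower bound for $g$.} On $(0,T]\times\R^d$, define
\[
y=\frac{|x|^2}t,\qquad G=\frac{e^y}{L^2},\qquad h_0=1-\frac{e^{d-1}}L-G,\qquad h=e^{-C_It}h_0 .
\]
We have $\partial_tG\ge-yG/t$ and $\frac12\Delta G=(d+2y)G/t$. Where $h>0$, we have $G<1$, that is, $|x|<R(t)$. There $u|\nabla G|=4yG/t$, and so
\[
Hh_0-u|\nabla h_0|\le\frac{e^y(d-y)-e^{d-1}}{tL^2}\le0 .
\]
Thus $Hh\le u|\nabla h|-C_Ih$ on $\{h>0\}$.

Put $w=\chi\,h(\cdot+t_n)-g_n\in\mathcal E_{T-t_n}$. Then $w(0)\le0$. On $\{w>0\}$ we have $h(\cdot+t_n)>0$, so $\chi=1$ near each point of this set. Since $I(g_n)\ge-C_Ig_n$, it follows that $Hw\le u_n|\nabla w|$ on $\{w>0\}$. By Proposition~\ref{prop:max}, $w\le0$. Letting $n\to\infty$ gives $g\ge h$ a.e. on $(0,T)\times B_\varrho$.

As $t\to0$, $h$ tends to $1$ uniformly on $\{|x|\le\sqrt t\}$, while $f$ tends to $0$ there. Hence $f\ne g$.
\end{proof}

The solution $g$ grows a new component out of the origin. In contrast, a small multiple of $u$ satisfies \eqref{eq:test}. Such a multiple has infinite norm in every scale-invariant Morrey class of \cite{Kin}, since $\sqrt t\,u$ is of order $\sqrt{\log L(t)}$ on a parabolic cylinder of radius $\sqrt t$.

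\subsection{The Orlicz scale}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Write $\Theta(s)=\Phi(s)/s^p$, which is nonincreasing on $[s_0,\infty)$.

(i) Let $u\in\mathcal U_\Phi$ and $a(\tau)=(A_u(\tau)/\tau)^{1/2}$, so that $a(\tau)^p=\omega_u(\tau)^{p-1}/\tau$. From $A_u(\tau)\le\tau s^2+\int_{\{\alpha>s\}}\alpha^2$ we get $|\{a>2s\}|\le s^{-2}\int_{\{\alpha>s\}}\alpha^2$. With $s_i=2^is_0$, and using $\Phi(4s_i)\le4^p\Phi(s_i)$,
\begin{equation}\label{eq:hardy}
\int_0^1\Phi(a)\,d\tau\le\Phi(2s_0)+4^p\int_0^1\alpha^2\sum_{i\ge0:\ s_i<\alpha}\frac{\Phi(s_i)}{s_i^2}\,dt\le\Phi(2s_0)+C\int_0^1\Phi(\alpha)\,dt<\infty .
\end{equation}
The second inequality holds because $\Phi(s_i)\le\Phi(\alpha)(s_i/\alpha)^{q_0}$ and $q_0>2$.

Suppose that the integral in \eqref{eq:test} has a finite value $M$. Write $\tau=e^{-k}$ and $c=(\log2)/(2C_*)$. The set $\{k>0:\omega_u(e^{-k})\le cj\}$ has measure at most $M2^{j/2}$. For large $j$, we therefore have $\omega_u(e^{-k})>cj$ on at least half of $[2^j,2^{j+1}]$. At such a point $k$,
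\[
a(e^{-k})\ge\big((cj)^{p-1}e^k\big)^{1/p}\in\big[s_0,e^{2^{j+1}}\big],
\qquad\text{so}\qquad
e^{-k}\Phi(a(e^{-k}))\ge(cj)^{p-1}\Theta\big(e^{2^{j+1}}\big).
\]
By \eqref{eq:hardy}, $\sum_j2^jj^{p-1}\Theta(e^{2^{j+1}})<\infty$. Since $\Theta$ is nonincreasing, this implies $\int^\infty\Theta(e^k)(\log k)^{p-1}dk<\infty$. The substitution $s=e^k$ shows that this contradicts \eqref{eq:orlicz}.

(ii) After a translation, Proposition~\ref{prop:nucleation} applies. It remains to check that the control \eqref{eq:u} lies in $\mathcal U_\Phi$. For small $t$, \eqref{eq:alpha} gives $\alpha(t)\ge t^{-1/p}\ge s_0$, and hence
\[
\Phi(\alpha(t))\le\frac Ct\,\big(\log\log(1/t)\big)^{p-1}\,\Theta(t^{-1/p}).
\]
With $s=t^{-1/p}$, the right-hand side is integrable near $0$ whenever the integral in \eqref{eq:orlicz} is finite.
\end{proof}

\subsection{The restriction to bounded solutions}

Theorem~\ref{th:main}(i) fails for unbounded solutions, even when $\omega_u$ is bounded. We show this with a self-similar example, as is done for the adjoint equation in \cite[Section 5]{BCCS}. Take $0<\mu<d/(2r^*)$. Let $g$ be smooth on $[0,\infty)$, with $g'>0$, $g'=\mu/d$ near $0$, and $g'=1/2$ near infinity. Put
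\[
f(t,x)=-t^{-\mu}e^{-g(|x|^2/t)},\qquad
u_1(y)=-\frac{d\,g'-\mu+|y|^2(g'+2g''-2g'^2)}{2|y|g'},
\]
where the derivatives of $g$ are evaluated at $|y|^2$. Then $I(f)=0$ because $f<0$, and direct differentiation gives $Hf=u|\nabla f|$ with $u(t,x)=t^{-1/2}u_1(x/\sqrt t)$.

The function $u_1$ is bounded and is $O(1/|y|)$ at infinity. Hence $\|u(t)\|_r=\|u_1\|_r\,t^{-1/p}$, and $\omega_u$ is bounded. Moreover,
\[
\|\mathcal N(f)(t)\|_1=Ct^{d/2-\mu-1},\qquad\|f(t)\|_{r^*}+\sqrt t\,\|\nabla f(t)\|_{r^*}=C't^{d/(2r^*)-\mu}.
\]
So $f$ is a nonzero mild solution in $P_1^{r^*}$ with datum $0$. For these controls, the solution space of \cite{SDY} is therefore no longer a uniqueness class.

\section{Summary}

For $d\ge2$, $r>d$ and data in $L^2\cap L^\infty$, equation \eqref{eq:pde} has a bounded mild solution whenever $\|u(t)\|_r$ and $\|v(t)\|_\infty$ are square integrable in time. Under the test \eqref{eq:test}, this solution is unique among bounded solutions, monotone in the datum and in $u$, and stable with respect to the controls. For $r<\infty$, condition \eqref{eq:orlicz} characterizes the gauges that guarantee uniqueness. When it fails, a control of finite cost can leave undetermined whether a new component appears. The best constant in \eqref{eq:test}, the corresponding threshold for $r=\infty$, and the limit $\sigma\to0$ are not settled here.

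\end{document}
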